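# THE STEINER PROBLEM IN RANDOM GRAPHS: EXISTENCE OF THE LIMIT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let the edges of the complete graph on $n$ vertices have independent exponential costs of mean 1, and let $(\alpha+o(1))n$ vertices be special. We prove that for every $\alpha\in(0,1]$ the cost of a minimum Steiner tree converges in mean to a constant. This follows from a general theorem: on a union of a fixed number of random matchings, the minimum of any continuous function of the local statistics of a finite labelling converges in probability. No convexity is assumed. The limits are not computed.

*Key words and phrases.* Steiner tree, random graph, entropy, local-global convergence.

In the Steiner problem we are given a graph with edge costs and a set $Z$ of $p$ special vertices, and we seek a cheapest tree containing $Z$. Its cost is denoted by $c^*$. Diané and Plesník [13] gave three heuristics which do well in practice, although their worst-case ratios tend to 2. The worst case has since been studied extensively, and ratios near $\ln4$ [11] and below it [18] are known. To judge a heuristic on typical instances, one first needs to understand $c^*$ on such instances.

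The standard random instance is the complete graph with independent exponential costs. For $p=n$, Frieze [14] proved that $c^*\to\zeta(3)$. For $2\le p=o(n)$, Bollobás, Gamarnik, Riordan and Sudakov [8] proved that $c^*\sim(p-1)(\log n-\log p)/n$ in probability, and left the range $p\sim\alpha n$ open. See also [3], and [6] for a nonrigorous treatment. We show that the limit exists throughout this range.

**Theorem A.** *Let the edges of $K_n$ have independent exponential costs of mean 1, let $Z$ be independent of the costs, and let $p/n\to\alpha\in(0,1]$. There is a constant $w(\alpha)$ such that $\mathbf E|c^*-w(\alpha)|\to0$.*

Such limits are usually obtained by interpolation [7]. That method needs a convexity property which is not known for the Steiner problem. We prove instead a theorem about all local problems.

We need some terminology. Fix $D$. A *coloured graph* is a union of $D$ matchings, the $i$-th having colour $i$. A *slot* is a pair $(u,i)$. It is *occupied* if $u$ has a neighbour $u_i$ in colour $i$, and *free* otherwise. The *$r$-ball* of $u$ is the tree of non-backtracking walks of length at most $r$ from $u$, with its colours and labels. For $0<\theta\le1$, let $R(n,\theta)$ be the union of $D$ independent uniform matchings with $\lfloor\theta n/2\rfloor$ edges on $[n]$.

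**Theorem B.** *Fix $D,\theta,r$, a finite set of labels, and a continuous function $f$ on the laws of labelled $r$-balls. The minimum, over all vertex labellings of $R(n,\theta)$, of $f$ at the empirical law of the $r$-balls converges in probability to a constant.*

This is local-global convergence in the sense of Hatami, Lovász and Szegedy [15], who raised the question for random regular graphs. It is deduced for those graphs, with even order and in probability, at the end of the paper.

The proof takes a labelling which exists along a subsequence and plants it at all orders. If the planted graph had too little entropy, predictions made from it would violate an inequality valid for every labelling of a random graph. Section 1 proves the inequality, Section 2 constructs the planted graph, and Section 3 derives the contradiction. Section 4 returns to Steiner trees.

Several tools are borrowed. Typical laws and their counting inequalities come from Backhausz and Szegedy [5], and a sufficient condition for typicality is given in [4]. The quantity $F$ below and the planted graphs follow Bowen [10] and Bordenave and Caputo [9]. Comparing planted and uniform models goes back to [1], and the closest use of it is [12], under a convexity hypothesis. Comparing an added vertex with added edges is the scheme of [2]. Revealing a few variables to remove correlations is from [16].

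We write $H$ for entropy, $h$ for binary entropy, and $\mathrm{KL}(\nu\|\pi)=\int\log(d\nu/d\pi)\,d\nu$, also when $\pi$ has mass below 1. Conditional quantities are averaged over the condition. The *$t$-thinning* of a graph keeps each edge independently with probability $t$. "Whp" means with probability tending to 1.

## 1. An inequality for typical laws.

We use three standard facts.

**(F1)** Consider $D$ independent uniform matchings of prescribed sizes, and fix $\varepsilon>0$. If a set of graphs has probability at least $\exp(-\varepsilon n)$, then whp it can be reached by $O(\sqrt\varepsilon\,n)$ edge changes. This is Azuma's inequality for the distance to the set. Changing $k$ edges moves the empirical law of $r$-balls by $O(k/n)$, for fixed $r$.

**(F2)** Let every vertex carry a record from a fixed finite set. The record specifies the occupied slots and a pair (out, in) on each of them. An edge may join $(a,b)$ only to $(b,a)$. Prescribe the record frequencies $\gamma$, the number $m_i$ of edges of colour $i$, and the pair frequencies $\nu_i$ in colour $i$. Assigning records and then matching slots shows that the number of such graphs, if nonzero, is
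$$\exp\Big\{nH(\gamma)+\sum_i m_i\big(\log 2m_i-1-H(\nu_i)\big)+O(\log n)\Big\}.\tag{1}$$
In particular $H(R(n,\theta))=H_0(n,\theta)+O(\log n)$, where
$$H_0(n,\theta):=nD\big[h(\theta)+\tfrac\theta2(\log\theta n-1)\big].$$

**(F3)** If each of finitely many variables $X_i$ is replaced by a function $Y_i$ of it, their joint relative entropy from a product law $\bigotimes\pi_i$ decreases by at most
$$\sum_i\mathrm{KL}\big(X_i\mid Y_i,(X_j)_{j\ne i}\ \big\|\ \pi_i(\cdot\mid Y_i)\big).$$
This follows from the chain rule and convexity.

From now on labels are placed on slots and lie in a compact metric space. A vertex label is repeated on all slots of its vertex. Laws of rooted labelled trees form a compact metrizable space under weak convergence of all balls.

Fix an infinite set $\mathcal N$ of orders. A law $\Lambda$ is *$\theta$-typical* if the graphs $R(n,\theta)$, $n\in\mathcal N$, have labellings whose empirical laws tend to $\Lambda$ in probability. The typical laws form a closed set. Typicality is preserved by adding independent edge marks, and by relabelling with an almost everywhere continuous function of a bounded ball. Thinning turns a $\theta$-typical law into a $t\theta$-typical law.

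The *branch* $X_i(u)$ consists of the label of $(u,i)$, the set of occupied colours $j\neq i$ at $u$, and, recursively, their branches $X_j(u_j)$. Let $o$ be the root under a typical law and $S$ its set of occupied colours. Then $S$ contains each colour independently with probability $\theta$. We use the following measures:

- $\nu_i$ is the law of $(X_i(o),X_i(o_i))$ given $i\in S$. It is symmetric, with marginal $\bar\nu_i$.
- $\lambda_i$ is the law of $X_i(o)$ restricted to the event $i\notin S$. It has mass $1-\theta$.

Put
$$K_e(\Lambda):=\theta\sum_i\mathrm{KL}(\nu_i\|\lambda_i\otimes\lambda_i),\qquad K_v(\Lambda):=\mathrm{KL}\Big((X_i(o_i))_{i\in S}\mid S\ \Big\|\ \bigotimes_{i\in S}\lambda_i\Big).$$

**Example 1.** For constant labels the branches are independent and $\lambda_i=(1-\theta)\bar\nu_i$. Hence $K_v=K_e/2=-D\theta\log(1-\theta)$.

All σ-fields below are countably generated. Let $(X,X')$ have a symmetric law $\nu$ with $\mathrm{KL}(\nu\|\pi\otimes\pi)<\infty$, where $\pi$ is a probability measure. Let $k(\mathcal B,\mathcal C)$ be this relative entropy restricted to $\mathcal B\otimes\mathcal C$. For $\mathcal B\supset\mathcal C$ put
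$$s(\mathcal B,\mathcal C):=k(\mathcal B,\mathcal B)-2k(\mathcal B,\mathcal C)+k(\mathcal C,\mathcal C).\tag{2}$$
This is the mutual information of the $\mathcal B$-parts of $X$ and $X'$ given both $\mathcal C$-parts, so $s\ge0$. For a finite partition $\mathcal P$, let $\pi(\mathcal P|\mathcal B)$ be the vector of conditional probabilities of its classes.

**Lemma 1.** *For every $\varepsilon>0$ there are a finite partition $\mathcal P$ and $\eta>0$ with the following property. If $\mathcal C_1\subset\mathcal B_1\subset\mathcal C_2\subset\dots\subset\mathcal B_m$ and*
$$\mathbf E_\pi|\pi(\mathcal P|\mathcal B_j)-\pi(\mathcal P|\mathcal C_j)|^2\le\eta\quad\text{for all }j,\tag{3}$$
*then $\sum_js(\mathcal B_j,\mathcal C_j)\le4\varepsilon$.*

*Proof.* Let $W=d\nu/d(\pi\otimes\pi)$. By martingale convergence there is a law $\nu^0$ with $\mathrm{KL}(\nu\|\nu^0)\le\varepsilon$ whose density $W^0$ is positive and constant on the classes of some $\mathcal P\times\mathcal P$. Regard $W^0$ as a bilinear form.

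Let $P_j$ and $P_j^0$ be the conditional laws on $\mathcal B_j\otimes\mathcal B_j$ given $\mathcal C_j\otimes\mathcal C_j$, under $\nu$ and $\nu^0$. Let $Q_j$ be the product of the marginals of $P_j^0$. By the variational formula for relative entropy, the mutual information of $P_j$ is at most
$$\mathrm{KL}(P_j\|Q_j)\le2\,\mathrm{KL}(P_j\|P_j^0)+\chi^2(P_j^0\|Q_j).\tag{4}$$
Write $U=\pi(\mathcal P|\mathcal B_j)$ and $V=\pi(\mathcal P|\mathcal C_j)$, with primes for $X'$. Then
$$\frac{dP_j^0}{dQ_j}=\frac{W^0(U,U')\,W^0(V,V')}{W^0(U,V')\,W^0(V,U')}=1+O(|U-V|\,|U'-V'|).$$
So the last term of (4) is at most $Ca_ja_j'$, where $a_j=\mathbf E_\pi[|U-V|^2\mid\mathcal C_j]$ and $C$ depends only on $W^0$. Since $\sum\mathbf E_\pi a_j\le1$, we have $\mathbf E_{\pi\otimes\pi}\sum a_ja_j'\le\eta$.

Let $J$ be the first index at which the partial sum of $Ca_ja_j'$ exceeds $\varepsilon$, and let $A$ be the event that $J$ exists. Then $\{J=j\}\in\mathcal C_j\otimes\mathcal C_j$ and $(\pi\otimes\pi)(A)\le C\eta/\varepsilon$. By (4) and the chain rule, the indices before $J$ contribute at most $3\varepsilon$. For the other indices compare $P_j$ with the conditional law under $\pi\otimes\pi$. They contribute at most
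$$\int_AW\log\frac W{W_J}\,d(\pi\otimes\pi)\le\int_A(W\log^+W+1)\,d(\pi\otimes\pi),$$
where $W_j$ is the density on $\mathcal C_j\otimes\mathcal C_j$. This is at most $\varepsilon$ for small $\eta$. □

**Theorem 1.** *If $\Lambda$ is $\theta$-typical, $\theta<1$ and $K_e(\Lambda)<\infty$, then $K_v(\Lambda)\le K_e(\Lambda)/2$.*

*Proof.* Normalize each $\lambda_i$ to a probability measure $\pi_i$. This changes both sides equally.

A *view* $\mathcal A$ is a family of σ-fields $\mathcal A_i$ on the spaces of branches. The view $T\mathcal A$ reveals, of a branch $X_i(u)$, the occupied colours $j\ne i$ and the $\mathcal A_j$-parts of the $X_j(u_j)$. Define $K_v(\mathcal A)$ and $K_e(\mathcal A,\mathcal B)$ by restriction, and put
$$\beta(\mathcal A):=K_v(\mathcal A)-\tfrac12K_e(\mathcal A,\mathcal A).$$

Suppose that $\mathcal C\subset\mathcal B=T\mathcal A\subset\mathcal A$. By (F3),
$$K_v(\mathcal A)\le K_v(\mathcal C)+K_e(\mathcal A,\mathcal B)-K_e(\mathcal C,\mathcal B).$$
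Taking $\mathcal C$ trivial shows that $K_v$ is finite. With $s_i$ defined by (2) for $\nu_i$, the inequality rearranges to
$$\beta(\mathcal A)-\beta(\mathcal C)\le\frac\theta2\sum_i\big[s_i(\mathcal B,\mathcal C)-s_i(\mathcal A,\mathcal B)\big]\le\frac\theta2\sum_is_i(\mathcal B,\mathcal C).\tag{5}$$

Next let $\mathcal Y$ be a finite view. Give each occupied slot the $\mathcal Y$-classes of its outgoing and incoming branches. By approximation with local functions this labelling is typical, so (1) gives
$$H(\text{in},\text{out}\mid S)\ge\frac\theta2\sum_iH(\text{pair on an edge of colour }i).$$
The left side is at most $H(\text{in}\mid S)+\theta\sum_iH(\mathcal Y_i|(T\mathcal Y)_i)$, the last entropies being taken under $\bar\nu_i$. The terms $\log\pi_i$ cancel in $\beta(\mathcal Y)$. Hence $\beta(\mathcal Y)\le\theta\sum_iH(\mathcal Y_i|(T\mathcal Y)_i)$. Apply this to $\mathcal Y\vee T\mathcal Y\vee\dots\vee T^m\mathcal Y$ and let $m\to\infty$. For $\mathcal Y^*:=\bigvee_{m\ge0}T^m\mathcal Y$ we get
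$$\beta(\mathcal Y^*)\le\theta\sum_iH(\mathcal Y_i|(T\mathcal Y^*)_i).\tag{6}$$

Fix $\varepsilon$ and take $\mathcal P,\eta$ from Lemma 1 in each colour. Start with the full view $\mathcal A_1$. Given $\mathcal A_k$, do the following in each colour.

- Step 1: Put $U_k:=\pi(\mathcal P|T\mathcal A_k)$.
- Step 2: Take a grid of cubes of diameter $\sqrt\eta$. Shift it so that $U_k$ is within $k^{-1/4}$ of a cube boundary with $\pi$-probability $O(k^{-1/4})$. Such a shift exists by averaging.
- Step 3: Let $\mathcal Y_k$ record the cube containing $U_k$, and put $\mathcal A_{k+1}:=\mathcal Y_k^*$.

By induction $\mathcal A_k\supset T\mathcal A_k\supset\mathcal A_{k+1}$. The pairs $(T\mathcal A_k,\mathcal A_{k+1})$ satisfy (3). Thus (5) and Lemma 1 give $\beta(\mathcal A_1)\le\beta(\mathcal A_{k+1})+2D\varepsilon$ for every $k$.

The $U_k$ form bounded reversed martingales. So for infinitely many $k$ we have $\mathbf E_\pi|U_k-U_{k+1}|^2\le1/k$ in all colours. Along these $k$, the vector $U_{k+1}$ determines the cube of $U_k$ with error probability tending to 0, under $\pi_i$ and therefore under $\bar\nu_i\ll\pi_i$. The number of cubes is bounded, so the right side of (6) for $\mathcal Y_k$ tends to 0. Hence $\beta(\mathcal A_1)\le2D\varepsilon$. □

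## 2. The planted graph.

Let $\mu_1$ be a $\theta_1$-typical law with vertex labels $\sigma$ from a set of size $q$. Give the edges independent uniform times in $[0,1]$. Let $\mu_\tau$ be the law of the root component formed by edges of time at most $\tau$. Let $\mathcal A_\tau$ reveal the corresponding part of a branch, with its times. Given that part, these times are independent and uniform, so including them changes none of the relative entropies below.

For $\tau<1$ the mutual information $I_i$ of the two branches at an $i$-edge of $\mu_\tau$ is finite. Indeed, in $R(n,\theta_1)$ condition on the early edges and on the set of ends of the late $i$-edges. The latter form a uniform matching with $m\sim(1-\tau)\theta_1n/2$ edges. For a fixed labelling, classify their ends by $r$-balls in the early graph. By counting as in (1), the classes at the two ends have empirical mutual information at least $I$ with probability at most $\exp(-mI+o(n))$. There are $q^n$ labellings. Letting $r\to\infty$, we get $I_i\le2\log q/((1-\tau)\theta_1)$.

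Put $\theta=\tau\theta_1$ and, under $\mu_\tau$,
$$F_r(\mu_\tau):=H\big((r+1)\text{-ball}\big)-\frac\theta2\sum_iH(\nu_i\text{ with both branches cut at depth }r).$$
Typicality and (1) give $F_r\ge Dh(\theta)$. By monotone convergence of relative entropies, $F_r$ has the finite limit
$$F=\Phi+\frac\theta2\sum_iI_i,\qquad\Phi:=H(S,\sigma_o)-\mathrm{KL}\Big((X_i(o_i))_{i\in S}\mid S,\sigma_o\ \Big\|\ \bigotimes_{i\in S}\bar\nu_i\Big).$$
A slot may be free because its edge is late. Thus $\bar\nu_i$ has bounded density with respect to $\lambda_i$, and $J_i:=\mathrm{KL}(\bar\nu_i\|\lambda_i)$ is finite.

**Lemma 2.** *For almost every $\tau\in(0,1)$ there is a sequence $\delta\to0$ along which*
$$F(\mu_{(1-\delta)\tau})-F(\mu_\tau)\le\delta\theta\sum_i\big(\tfrac12I_i+J_i+\log\theta\big)+o(\delta).$$

*Proof.* Fix $b<1$ and apply Lemma 1 on $\mathcal A_b$, with $\pi$ the marginal. For the pair $(\mathcal A_\tau,\mathcal A_{\tau-\gamma})$, the left side of (3) is an increment of a monotone function with values in $[0,1]$. So (3) fails on a set of $\tau\in(\gamma,b)$ of measure at most $\gamma/\eta$. Summing along progressions with difference $\gamma$, the integral of $s_i(\mathcal A_\tau,\mathcal A_{\tau-\gamma})$ over the other $\tau$ is at most $4\varepsilon\gamma$. Hence $s_i/\gamma\to0$ in measure, and almost everywhere along a subsequence. Take such a $\tau$ and put $\delta=\gamma/\tau$. Primes will refer to time $(1-\delta)\tau$.

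Let $U\subset S$ be the colours lost at the root between the two times. The quantity $\Phi$ is the entropy of the rooted tree relative to counting measure times $\bigotimes\bar\nu_i$. We pass from $\Phi$ to $\Phi'$ in three stages.

First adjoin $U$. This adds $D\theta h(\delta)\le D\theta\delta(1-\log\delta)$.

Next discard the branches in $U$ and thin the others. Let $I_i''$ be the mutual information across an edge with one side thinned. By (F3) this adds at most
$$\theta\sum_i\big[\delta I_i+(1-\delta)(I_i-I_i'')\big].$$

Finally forget $U$. This subtracts its entropy given the thinned tree. That entropy is at least the sum over $i$ of the entropies of $\mathbf 1_{i\in U}$, given $X_i(o)$ at time $\tau$ with its times, and given whether slot $i$ survives. Put $x_i=\delta\theta\,d\bar\nu_i/d\lambda_i$. The $i$-th term is
$$\int\big[(1+x_i)\log(1+x_i)-x_i\log x_i\big]d\lambda_i\ge\int x_i(1-\log x_i)\,d\lambda_i=\delta\theta(1-\log\delta\theta-J_i).$$

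Add the three changes and $\frac\theta2\sum_i[(1-\delta)I_i'-I_i]$. We obtain the asserted bound, with error $\frac\theta2(1-\delta)\sum_i(I_i-2I_i''+I_i')$. By (2) this is $o(\delta)$. □

Fix such a $\tau$ and write $\mu=\mu_\tau$. The planted graph $\Gamma(r,M)$ is constructed as follows.

- Step 1: Give each vertex of $[M]$ an independent $(r+1)$-ball of law $\mu$ as its record. Its label is the root label.
- Step 2: For each slot occupied in the record, read off the outgoing and incoming branches, cut at depth $r$.
- Step 3: In each colour choose a uniform maximum matching joining pairs $(a,b)$ to pairs $(b,a)$.

Let $B$ be the labelled subgraph induced on $[N]$.

**Lemma 3.** *Let $r$ be fixed and $M\to\infty$, with $N/M$ bounded away from 0.*

(a) *The $t$-thinning of $B$ has $t\theta N^2/2M+O(\sqrt M)$ edges of each colour, the error being measured in $L^2$. Its empirical law of $(r+1)$-balls is whp within $o(1)$ of that under $\mu_{\tau tN/M}$.*

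(b) $H(\Gamma,\sigma)=M\big[F_r(\mu)+\frac{D\theta}2(\log\theta M-1)\big]+o(M)$.

(c) *Without labels, the $t$-thinning of $B$ and the $(tN/M)$-thinning of $\Gamma(r,N)$ have entropies differing by $o(M)$.*

*Proof.* Since $\nu_i$ is symmetric, $O(\sqrt M)$ slots stay unmatched. Away from them, induction on depth shows that each record is the true ball. The expected number of cycles of bounded length is $O(1)$. This gives (a), and the count leading to (1) gives (b).

In (c), both graphs have independent records of the same law. Given the records and the number of edges in each class, both matchings are uniform. These numbers differ by $O(\sqrt M)$. So the graphs can be coupled to differ in $O(\sqrt M)$ edges on average, and their entropies differ by $O(\sqrt M\log M)$. □

An *admissible sequence* has $\delta\to0$ as in Lemma 2, $r$ sufficiently large in terms of $\delta$, $N$ sufficiently large in terms of both, and $M=\lceil N/(1-\delta)\rceil$. Along it the empirical law of $B$ tends to $\mu$.

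The *star* of a vertex $v$ consists of its occupied colours $S$, its label and its neighbours. Let $W(S,\sigma,(x_i)_{i\in S})$ be a positive function of $S$, $\sigma$ and $\rho$-balls $x_i$. Assume that for each $(S,\sigma)$ it has mean 1 when the $x_i$ are independent with law $\mu$. Given $B-v$, the law $P_W$ draws $(S,\sigma)$ as at the root of $\mu$. It then draws the neighbours with probability proportional to $W$, evaluated on their $\rho$-balls in $B-v$.

**Theorem 2.** *Along an admissible sequence, for every $\varepsilon>0$ there are $\rho\ge1$ and $W$ such that*
$$\mathrm{KL}(\text{star of }v\mid B-v\ \|\ P_W)\le\varepsilon+o(1).$$

*Proof.* By symmetry take $v=N$, and let $H_*$ be the conditional entropy of the star. The labelled graph $\Gamma$ is determined by $B-N$, the stars of the remaining vertices into $[N-1]$, and the edges among those vertices. Therefore
$$H(\Gamma,\sigma)\le H(B-N)+(M-N+1)H_*+\tfrac12D\theta\delta^2M(\log M+O(1))+o(M).$$
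By (1) and Lemma 3(a),
$$H(B-N)\le(1-\delta)M\Big[F_r(\mu_{(1-\delta)\tau})+\tfrac12D\theta(1-\delta)\big(\log(\theta(1-\delta)^2M)-1\big)\Big]+o(M).$$
Insert Lemmas 3(b) and 2, and divide by $\delta M$. The terms $D\theta\log\theta$ cancel, leaving
$$H_*-D\theta(1-\delta)\log N\ge\Phi-\theta\sum_iJ_i-o(1)=H(S,\sigma_o)-V-o(1).$$
Here $V<\infty$ is the relative entropy of the incoming branches, given $(S,\sigma_o)$, from independent trees of law $\mu$.

By martingale convergence choose $W$ with $\mathbf E_\mu\log W\ge V-\varepsilon$. The normalizing factors of $P_W$ tend to 1 and are bounded above and below. The mean degree of $v$ is $D\theta(1-\delta)+o(1/\log N)$. So the required relative entropy equals
$$-H_*+H(S,\sigma_o)+D\theta(1-\delta)\log N-\mathbf E_\mu\log W+o(1)\le\varepsilon+o(1).\qquad\square$$

## 3. The entropy of the planted graph.

**Lemma 4.** *Let $G_t$ be the unlabelled $t$-thinning of a random labelled graph $B$, and let $Q$ be a function of $B$. For each possible coloured edge $e$ put*
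$$\omega(e):=\mathbf P(e\in B\setminus G_t\mid G_t,Q)/(1-t).$$
*Then $H(G_t|Q)$ is concave in $t$. For $0<t<t+\eta\le1$ and any function $\psi$,*
$$H(G_{t+\eta}|Q)-H(G_t|Q)\le-\eta\,\mathbf E\sum_e\omega(e)\log(t\omega(e)),\tag{7}$$
$$\mathbf E\sum_{e\in G_t}\psi(G_t-e,Q,e)=t\,\mathbf E\sum_e\omega(e)\psi(G_t,Q,e).\tag{8}$$

*Proof.* Changing the coin of $e$ gives (8). Couple the thinnings monotonically. Subadditivity gives
$$H(G_{t+\eta}|G_t,Q)\le\mathbf E\sum\eta\omega(1-\log\eta\omega).$$
With $m=\mathbf E\sum\omega$, the mean number of edges of $B$,
$$H(G_t|G_{t+\eta},Q)=m(t+\eta)\,h\big(\tfrac\eta{t+\eta}\big)\ge m\eta\big(1+\log\tfrac t\eta\big).$$
Subtraction gives (7). Both estimates have error $o(\eta)$ as $\eta\to0$. So the smooth function $H(G_t|Q)$ lies below each tangent to the right of the point of contact, and is concave. □

For a graph $G$ on $N$ vertices whose slot density according to Lemma 3(a) is $\theta'$, put $\Delta(G):=H_0(N,\theta')-H(G)$. Define
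$$g_{r,N}(t):=\frac1N\Delta\big(\text{unlabelled $t$-thinning of }\Gamma(r,N)\big),\qquad g:=\limsup_{r\to\infty}\ \limsup_{N\to\infty}\ g_{r,N}.$$
We have $g_{r,N}\ge-o(1)$ by (1), $g_{r,N}(0)=0$, and $g_{r,N}(1)\le\log q+o(1)$ by Lemma 3(b). By Lemma 4, subtracting $Dh(t\theta)+\frac12Dt\theta\log t\theta$ makes $g_{r,N}$ convex. So these functions are uniformly Lipschitz on compact subsets of $(0,1)$ when $N$ is large in terms of $r$. Also $g$ is continuous on $(0,1)$, and differentiable outside a countable set.

We shall prove that $g=0$. Fix a point of differentiability $t_0$ and $\varepsilon>0$. By diagonalization choose an admissible sequence such that
$$g_{r,N}(t_0)\to g(t_0),\qquad\limsup g_{r,\lfloor sN\rfloor}(t)\le g(t)\tag{9}$$
for all rational $s\in(0,1]$ and all $t\in(0,1)$.

Let $G=G_t$ be the unlabelled thinning of $B$, and put $\theta'=t\theta N/M$. Let $Q$ be a function of $B-N$ with boundedly many values. We measure how well edges of $G$ can be predicted:

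- $\kappa_v$ is the relative entropy of the edges at vertex $N$, given $(G-N,Q)$. The reference law makes each colour present independently with probability $\theta'$, with a uniform other end.
- $\kappa_i$ is the relative entropy of $(G-e,Q,e)$, where $e$ is a random directed $i$-edge and graphs are weighted by their number of such edges. The reference law is that of $(G,Q)$ with an independent uniform ordered pair.
- $\kappa_e:=\theta'\sum_i\kappa_i$.

**Lemma 5.** *There is an interval of values $t$, independent of $Q$, on which $\kappa_e=O(1)$ and*
$$\kappa_v-\kappa_e/2\ge g(t_0)-\varepsilon-o(1).$$

*Proof.* Let $\eta$ be small and rational, and let $t\in[t_0,t_0+\eta^2]$. By (8),
$$\mathbf E\sum\omega\log t\omega=\frac{\theta'N}{2t}\sum_i\Big(\kappa_i+\log\frac{\theta'}N\Big)+o(N).$$
Also $\partial H_0/\partial\theta'=ND[\log(1-\theta')+\frac12\log(N/\theta')]$. Conditioning on $Q$ changes entropies by $O(1)$. So (7) gives
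$$\frac{\kappa_e}2+D\theta'\log(1-\theta')\le t\,\frac{\Delta(G_{t+\eta})-\Delta(G_t)}{\eta N}+O(\eta)+o(1).\tag{10}$$

Now expose the vertices in order. Consider the edges from vertex $j=xN$ to earlier vertices, given the graph on those vertices. By symmetry and data processing, their relative entropy from the restricted reference law is at most $\kappa_v$. Their conditional entropy is therefore at least $D[h(x\theta')+x\theta'\log xN]-\kappa_v-o(1)$. On the other hand,
$$\frac1N\frac d{dx}H_0(xN,x\theta')=D\big[h(x\theta')+x\theta'\log xN+x\theta'\log(1-x\theta')\big].$$
Let $G^-$ be induced on the first $\lfloor(1-\eta)N\rfloor$ vertices. Summing over the other vertices gives
$$\kappa_v+D\theta'\log(1-\theta')\ge\frac{\Delta(G)-\Delta(G^-)}{\eta N}-O(\eta)-o(1).\tag{11}$$

By Lemma 3(c) and (9), up to errors $O(\eta^2)+o(1)$,
$$\frac{\Delta(G)}N=g(t_0),\qquad\frac{\Delta(G_{t+\eta})}N\le g(t_0+\eta),\qquad\frac{\Delta(G^-)}N\le(1-\eta)\,g((1-\eta)t_0).$$
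As $\eta\to0$, the resulting bounds in (10) and (11) tend to $t_0g'(t_0)$ and $g(t_0)+t_0g'(t_0)$, respectively. □

We next turn predictions into labels. Take $\rho,W$ from Theorem 2. Let $\xi_u$ be the $\rho$-ball of $u$ in $B-N$, written as a vertex of a probability simplex. Put
$$Q:=(\xi_1,\dots,\xi_k),\qquad m_t(u):=\mathbf E[\xi_u\mid G_t-N,Q].$$
Given $\zeta>0$, we can choose a bounded $k$, and $t'<t$ from a fixed finite grid in the interval of Lemma 5, such that:

(i) $\mathbf E|m_t(u)-m_{t'}(u)|^2\le\zeta$ for uniform $u$;

(ii) given $(G_t-N,Q)$, the law of $\xi$ at $D$ uniform vertices has mean relative entropy at most $\zeta+o(1)$ from the product of its marginals.

Indeed, the quantity in (i) is an increment of $\mathbf E|m_t(u)|^2$. The quantity in (ii) is at most $D(h_k-h_{k+D})+o(1)$, where $h_k=H(\xi_{k+1}|G_t-N,\xi_1,\dots,\xi_k)$ is bounded and nonincreasing. Both telescope, so it suffices to average over $k$ and the grid. Pass to a subsequence on which $k,t',t$ are constant.

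Regard $m_{t'}$ as a function of a graph, $Q$ and $u$, with a fixed default value on impossible inputs. It is invariant under renaming vertices outside $[k]$. Extend it to graphs on $N$ vertices by first deleting an isolated vertex outside $[k]\cup\{u\}$, using the default if there is none. For any coloured graph $G$ on $[N]$, and fixed $Q$, define
$$\ell(G,u):=\mathbf E\,m_{t'}(G',Q,u),\qquad G'\text{ the }(t'/t)\text{-thinning of }G.$$
For disjoint edge sets $A_j$ of size at most $b$,
$$\sum_j|\ell(G,u)-\ell(G-A_j,u)|^2\le(1-t'/t)^{-b}.\tag{12}$$
This is Bessel's inequality for the independent events that all of $A_j$ is deleted.

Label the slot $(u,i)$ of $G=G_t$ by $\ell(G-e,u)$ if it holds an edge $e$, and by $\ell(G,u)$ if it is free. Let $\Lambda(G)$ be the empirical law. Along a further subsequence it converges in distribution to a random law $\Lambda$.

**Lemma 6.** (a) *Deleting a random edge, or all edges at a random vertex, changes the slot labels and the values $\ell(G,u)$ by $o(1)$ on average.*

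(b) *Let $e=ua$ be a random directed edge and let $b$ be fixed. Whp, deleting any edges within distance $b$ of $a$ in $G-e$ changes $\ell(G-e,u)$ by $o(1)$.*

*Proof.* Part (a) follows by averaging (12), since the degrees are bounded.

For (b), fix a tolerance. By (12), for each graph and each $u$, only $O(1)$ vertices $a$ allow a change above the tolerance. So the bad pairs have probability $O(1/N)$ under the reference law of $\kappa_i$. Since $\kappa_i=O(1)$, their actual probability is $O(1/\log N)$. □

**Lemma 7.** *Almost surely $\Lambda$ is $t\theta$-typical.*

*Proof.* Let $L(G,u)$ be the tuple of slot labels at $u$. We show that it is nearly a function of a bounded ball of $B$, with the edges of $G$ marked.

For uniform $u$ and $d\ge1$ put
$$a_d:=\mathbf E\sum_e|L(G,u)-L(G-e,u)|^2,$$
where $e$ runs over the *boundary edges*, those joining distance $d$ from $u$ to distance $d+1$ in $B$. By (12), $\sum_da_d=O(1)$. Given $\gamma>0$, we can thus choose a bounded $d$ with $a_d\le\gamma$.

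Apply Theorem 2 again, with an error $\varepsilon'$ very small in terms of $d$ and $\gamma$. Call the resulting radius $\rho'$. Consider the following *move* at an occupied slot $(a,i)$: replace the neighbour by a uniform vertex with the same $\rho'$-ball in $B-a$, keeping the mark of the edge. It preserves the approximating law of Theorem 2. By Pinsker's inequality it changes the law of $(B,a)$, for uniform $a$, by $O(\sqrt{\varepsilon'})+o(1)$ in total variation.

The *type* of $u$ is its $(d+1+\rho')$-ball in $B$, with marks up to depth $d+1$. Choose $u$ uniformly, and $u'$ uniformly among vertices of the same type. The pair is exchangeable. Whp the two balls are disjoint trees far from $[k]$.

Perform the move on every boundary edge of $u$ and $u'$, replacing its outer end. A given colour word leads from different vertices to different vertices. Moreover, whp a move preserves $Q$ and the types of $u,u'$, and it changes only $O(1)$ other types. Hence each move changes the law of the marked triple $(B,u,u')$ by $O(\sqrt{\varepsilon'})+o(1)$. There are at most $2D^{d+1}$ moves, so the total change can be made as small as we wish.

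The classes from which new ends are drawn have linear size whp, because $\bar\nu_i\ll\lambda_i$ under $\mu$. So, given the original triple, the new ends may be taken independent and uniform in fixed classes, at a further cost $o(1)$. If a boundary edge is deleted, its new end becomes irrelevant. The Efron–Stein inequality therefore bounds the mean conditional variance of $L(G,u)$ by the value of $a_d$ after the moves, plus $o(1)$. This is at most $2\gamma+o(1)$. The same holds for $u'$.

Exchanging the vertices of the two $d$-balls exchanges the two lists of new ends. The lists have the same law, so $L(G,u)$ and $L(G,u')$ have equal conditional means. Returning to the original law, we obtain
$$\mathbf E|L(G,u)-L(G,u')|^2\le9\gamma+o(1).$$

Thus $L(G,u)$ is close in mean square to $\phi(\text{type of }u)$, where $\phi$ gives the empirical mean on each type. For each fixed $\phi$, marking $\mu$, applying $\phi$ and keeping the marked edges gives a $t\theta$-typical law. The empirical law obtained in this way from $B$ approaches it uniformly in $\phi$. Since $\gamma$ is arbitrary and the typical laws form a closed set, the lemma follows. □

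**Lemma 8.** *We have $\mathbf EK_e(\Lambda)\le\liminf\kappa_e$. If $\zeta$ is small enough, then $\mathbf EK_v(\Lambda)\ge\limsup\kappa_v-3\varepsilon$.*

*Proof.* Map a graph with $Q$ and an ordered pair to its empirical law and the two $i$-branches at the pair. Use a dummy value unless both $i$-slots are free. Under the reference law of $\kappa_i$, the image outside the dummy value tends to $\mathbf P(d\Lambda)\,\lambda_i\otimes\lambda_i$.

Under the actual law it tends to $\mathbf P(d\Lambda)\,\nu_i$. Indeed, by Lemma 6(a) deleting $e$ hardly changes the empirical law. By Lemma 6(b) it hardly changes the labels pointing towards $e$, at any fixed depth. Data processing and lower semicontinuity give the first assertion.

For the second, thin a star of law $P_W$. The remaining set $S$ contains each colour independently with probability $t\theta$. Given $S$, the neighbours $(u_i)$ have density $W_S((\xi_{u_i}))+o(1)$ relative to uniform vertices. Here $W_S$ is an average of $W$. It lies between the extreme values of $W$, and has mean 1 for independent balls of law $\mu$. Extend it multilinearly to the simplex.

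Let $\overline W_S((u_i))$ be the conditional mean of $W_S((\xi_{u_i}))$ given $(G-N,Q)$, for fixed vertices $u_i$. Theorem 2 and data processing give
$$\kappa_v\le\varepsilon+\mathbf E\log\overline W_S(\text{neighbours of }N)+o(1).$$
In particular $\kappa_v$ is bounded independently of $\zeta$.

Let $G^0$ be $G$ without the edges at $N$. By (i), (ii) and Jensen's inequality, $\overline W_S((u_i))$ is close in mean to $W_S((\ell(G^0,u_i)))$ for uniform $u_i$, with an error vanishing as $\zeta\to0$. As $\kappa_v$ is bounded, the same holds for the actual neighbours.

Vertex $N$ may be treated as a random root, since whp $Q$ agrees with the balls of $1,\dots,k$ in $B$. By Lemma 6(b), the values $\ell(G^0,u_i)$ may then be replaced by the incoming slot labels. So for small $\zeta$,
$$\limsup\kappa_v\le2\varepsilon+\mathbf E\,\mathbf E_\Lambda\log W_S(\text{incoming labels}).$$

The frequencies of the $\xi_u$ tend to their probabilities under $\mu$. By (i) and Lemma 6(a), the average of $\ell(G,u)$ over all $u$ is close to the same vector. The coefficients of $W_S$ are positive, so restricting to free slots can only decrease its integral. Hence $\mathbf E\log\int W_S\,d\bigotimes_{i\in S}\lambda_i\le\varepsilon$ for small $\zeta$. The variational formula for relative entropy completes the proof. □

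Lemmas 5, 7 and 8 and Theorem 1 give $g(t_0)\le4\varepsilon$. Since $\varepsilon$ is arbitrary and $g$ is continuous, we have

**Theorem 3.** *For every $t\in(0,1)$, $g(t)=0$.*

*Proof of Theorem B.* Let $a$ be the infimum of the numbers $b$ with $\limsup_n\mathbf P(\min f\le b)>0$. It suffices to show that, for each $b>a$, whp $\min f\le b+o(1)$ along all orders.

Take a subsequence on which $\mathbf P(\min f\le b)$ is bounded below. Conditionally on this event, the empirical laws of optimal labellings converge in distribution along a further subsequence $\mathcal N$. Let $\mu_1$ lie in the support of the limit. Then $f(\mu_1)\le b$, and $\mu_1$ is typical by (F1). Write $\theta_1$ for the given density.

Choose $\tau$ as in Lemma 2 and $t<1$, both close to 1, and let $\varepsilon>0$. By Theorem 3 there is a planting radius $r$, at least the radius of $f$, with $g_{r,n}(t)\le\varepsilon$ for all large $n$.

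Call a graph *good* if some labelling gives a value at most $f(\mu_{t\tau})+\varepsilon$. The thinned planted graph is good whp. Bound its entropy by conditioning on its edge numbers and on whether it is good. This shows that, for some edge numbers $t\tau\theta_1n/2+o(n)$, the good graphs form a fraction at least $\exp(-2\varepsilon n)$ of all graphs with these numbers.

By (F1), whp $R(n,\theta_1)$ is within $O((\sqrt\varepsilon+1-t\tau)n)$ edge changes of a good graph. Let $\varepsilon\to0$ and $t\tau\to1$, and use the uniform continuity of $f$. □

## 4. The Steiner problem.

For $L>1$ put
$$\Psi_L:=\min_A\Big[c(A)+\frac Ln\cdot\#\{\text{components of }([n],A)\text{ meeting }Z\}\Big],$$
where $A$ ranges over sets of edges of cost at most $L/n$.

**Lemma 9.** $\limsup_n\mathbf E|c^*-\Psi_L|\to0$ *as* $L\to\infty$.

*Proof.* Run Dijkstra's algorithm from a vertex. The step from $i$ to $i+1$ reached vertices has mean length $1/(i(n-i))$, and the order of the vertices is uniform and independent of these lengths. So the mean distance to a set of $j$ other vertices is at most
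$$\sum_{i<n}\frac1{i(n-i)}\Big(\frac{n-i}{n-1}\Big)^j=O\Big(\frac{1+\log(n/j)}n\Big).$$
Joining vertices one at a time, any $xn$ given vertices can be connected at mean cost $O(x(2-\log x))$. In particular $\mathbf Ec^*=O(1)$.

Deleting the edges dearer than $L/n$ from an optimal tree gives $\Psi_L\le c^*+L/n$.

Conversely, write the costs as $\min(c'/(1-\eta),c''/\eta)$, where $c',c''$ are independent copies of $c$ and $\eta=L^{-1/2}$. Take a set $A$ attaining $\Psi_L$ for $c'$. On average $O(n/L)$ of its components meet $Z$. Connect representatives of them using $c''$. By concavity of the bound above,
$$\mathbf Ec^*\le\frac{\mathbf E\Psi_L}{1-\eta}+O\Big(\frac{\log L}{\eta L}\Big).$$
The two inequalities prove the lemma. □

**Theorem 4.** *For fixed $L$ and $p/n\to\alpha$, the quantity $\Psi_L$ converges in mean to a constant depending only on $L$ and $\alpha$.*

*Proof.* Take $D_1$ large and put $\theta=L/D_1$. Realize $nc(e)$ as the first point of a Poisson process of rate $1/n$. For $i\le D_1$, give $e$ a copy of colour $i$ and cost $i\theta/n$ if the process has a point in $((i-1)\theta,i\theta]$. Optimal sets are forests, so this rounding changes $\Psi_L$ by at most $\theta$.

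The colours are independent. In each, the isolated edges form a uniform matching given their number. So $O(\theta^2n)+o(n)$ edge changes on average turn each colour into a uniform matching with $\lfloor\theta n/2\rfloor$ edges.

Add $D_2$ further colours, where $|1-(1-\theta)^{D_2}-\alpha|\le\theta$. Use them only to declare special the vertices they cover. This set is uniform given its size, so by symmetry it may replace $Z$ after at most $\theta n+o(n)$ changes. Each change of an edge or a special vertex alters $\Psi_L$ by at most $L/n$. We have reached $R(n,\theta)$ with $D=D_1+D_2$, at a mean error $O(L^3/D_1)+o(1)$.

Now label each vertex by a set of selected colours from $[D_1]$. Let $A$ consist of the edges selected at both ends. Charge a vertex $i\theta/2$ for each incident edge of $A$ of colour $i$. Charge it a further $L/|C|$ if its component $C$ meets $Z$ and has at most $b$ vertices.

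There are at most $n/b$ larger components, and whp only $o(n)$ vertices lie near short cycles. So, up to $L/b+o(1)$, $\Psi_L$ is the minimum mean of a function of a bounded ball. By Theorem B that minimum converges in probability, and being bounded, in mean. Let $D_1,b\to\infty$. □

Lemma 9 and Theorem 4 prove Theorem A.

Finally, Theorem B carries over to the two usual sparse models.

**Corollary.** *Fix $r$ and a finite label set. Let $f$ be a function on the laws of uncoloured labelled $r$-balls which is Lipschitz in total variation. The minimum of $f$ over vertex labellings converges in probability to a constant for $G(n,\lambda/n)$ with fixed $\lambda$. The same holds for the uniform $D$-regular graph with fixed $D\ge3$ and even $n$.*

*Proof.* As above, $G(n,\lambda/n)$ can be coupled with $R(n,\lambda/D)$ using $O(n/D)+o(n)$ edge changes on average. The sizes of $r$-neighbourhoods have second moments bounded uniformly in $D$. By the Cauchy–Schwarz inequality, the fraction of balls affected vanishes as $D\to\infty$.

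For even $n$ and $D\ge3$, the uniform $D$-regular graph is contiguous to $R(n,1)$ conditioned to be simple, and this condition has probability bounded away from zero [17]. □

For example, the domination number divided by $n$ converges in both models, and so does the minimum bisection divided by $n$ in the regular one.

## References

1. Achlioptas D. and Coja-Oghlan A., *Algorithmic barriers from phase transitions*, Proc. 49th FOCS (2008).
2. Aizenman M., Sims R. and Starr S. L., *Extended variational principle for the Sherrington–Kirkpatrick spin-glass model*, Phys. Rev. B 68 (2003).
3. Angel O., Flaxman A. D. and Wilson D. B., *A sharp threshold for minimum bounded-depth and bounded-diameter spanning trees and Steiner trees in random networks*, arXiv:0810.4908.
4. Backhausz Á., Bordenave C. and Szegedy B., *Typicality and entropy of processes on infinite trees*, Ann. Inst. H. Poincaré Probab. Statist. 58 (2022).
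5. Backhausz Á. and Szegedy B., *On large-girth regular graphs and random processes on trees*, Random Structures Algorithms 53 (2018).
6. Bayati M., Borgs C., Braunstein A., Chayes J., Ramezanpour A. and Zecchina R., *Statistical mechanics of Steiner trees*, Phys. Rev. Lett. 101 (2008).
7. Bayati M., Gamarnik D. and Tetali P., *Combinatorial approach to the interpolation method and scaling limits in sparse random graphs*, Ann. Probab. 41 (2013).
8. Bollobás B., Gamarnik D., Riordan O. and Sudakov B., *On the value of a random minimum weight Steiner tree*, Combinatorica 24 (2004).
9. Bordenave C. and Caputo P., *Large deviations of empirical neighborhood distribution in sparse random graphs*, Probab. Theory Related Fields 163 (2015).
10. Bowen L., *The ergodic theory of free group actions: entropy and the f-invariant*, Groups Geom. Dyn. 4 (2010).
11. Byrka J., Grandoni F., Rothvoß T. and Sanità L., *Steiner tree approximation via iterative randomized rounding*, J. ACM 60 (2013).
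12. Coja-Oghlan A., Krzakala F., Perkins W. and Zdeborová L., *Information-theoretic thresholds from the cavity method*, Adv. Math. 333 (2018).
13. Diané M. and Plesník J., *Three new heuristics for the Steiner problem in graphs*, Acta Math. Univ. Comenianae 60 (1991).
14. Frieze A. M., *On the value of a random minimum spanning tree problem*, Discrete Appl. Math. 10 (1985).
15. Hatami H., Lovász L. and Szegedy B., *Limits of locally-globally convergent graph sequences*, Geom. Funct. Anal. 24 (2014).
16. Montanari A., *Estimating random variables from random sparse observations*, European Trans. Telecomm. 19 (2008).
17. Wormald N. C., *Models of random regular graphs*, Surveys in Combinatorics, Cambridge Univ. Press, 1999.
18. *From Steiner forest to Steiner tree: breaking the ln 4 barrier*, arXiv:2612.21415 (2026).
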